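# The Minimax Rate of Byzantine-Robust Federated Learning with a Root Dataset

Claude

*Autonomous unpublished manuscript*

**Abstract.** A trusted root dataset at the server allows federated learning (FL) to converge under any proportion of Byzantine workers. However, the $\mathcal O(1/\sqrt T)$ guarantee recently given in this setting does not improve with the number of participants, and the server can attain it by training alone. This paper determines how much the workers can contribute. Suppose that a fraction $w$ of the workers is malicious, $S$ workers are selected per round, and every party computes $U$ stochastic gradients per round. For smooth non-convex objectives and all sufficiently large $T$, the minimax expected squared gradient norm after $T$ rounds is, up to universal constants,
$$\sqrt{\frac{L\Delta}{UT}\min\Big\{\sigma_R^2,\; w\sigma_R^2+\frac{\sigma_L^2}{S}\Big\}}.$$
Here $L$ is the smoothness constant, $\Delta$ is the initial gap, and $\sigma_R^2$ and $\sigma_L^2$ are the root and local gradient variances. The upper bound rests on a new algorithm, PAir-Screened Anchored aggregation (PASA), which has no error floor and needs no bound on data heterogeneity. The lower bound covers all randomized algorithms and every positive level of heterogeneity. With equal variances, the optimal speedup over training on the root data alone is $\Theta(\min\{S,1/w\})$.

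## I. Introduction

Federated learning (FL) pools the data and computation of many workers under a parameter server (PS). Without attacks, the leading term in the number of training rounds is inversely proportional to the number of participants.

Byzantine workers threaten both the accuracy and the speed of this process. With heterogeneous data, the PS cannot distinguish a forged update from an unusual benign one, which creates an error floor. Trusted data at the PS removes the floor. But a method whose progress is certified only by those data may be no faster than the PS itself. We ask which rate is achievable when both sources of information are used optimally.

### A. Related Work

Without trusted data, robust aggregation with momentum converges to a neighborhood whose size is set by the heterogeneity and the malicious fraction. This floor is unavoidable [2]–[4].

Zeno [5] and FLTrust [6] score updates against data held by the PS. AutoBant [7] minimizes a trial loss over the aggregation weights. Its noise term decreases with the number of benign workers, but its bound retains an additive heterogeneity term. Semi-verified mean estimation handles a malicious majority when the data are identically distributed [8]. Server learning combined with filtering has been studied empirically [9].

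Our starting point is the BR-DRAG algorithm of Xiao, Zhu, Zhang, Ni, and Wang [1]. Their Theorem 2 states an $\mathcal O(1/\sqrt T)$ rate for non-convex objectives under heterogeneity, partial participation, and an arbitrary malicious fraction. It has three limitations:

- The bound contains no factor that improves with $S$.
- It assumes that benign updates stay comparable in norm to the trusted direction, and aligned with it on average, throughout training [1, Assumptions 3 and 4].
- Its residual term vanishes with the stepsize only if a parameter is tuned, in every round, to the number and the cosine similarities of the malicious updates.

Our algorithm builds on several known ideas. Anchored gradient differences come from SVRG [10]. Chayti and Karimireddy [11] used such corrections with an *honest* auxiliary function, replacing $L$ by a Hessian dissimilarity in the leading number of target-gradient calls. This is the closest precedent for our term $w\sigma_R^2$. Clipping gradient differences against Byzantine workers appears in [12], and filtering by accumulated statistics in [13]. Pairwise similarity is used for detection in [14], and discarding a suspicious pair is the player-elimination idea of [15].

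Our lower bound follows the zero-chain method of Carmon et al. [16] and Arjevani et al. [17], including their random rotation, soft projection, and Bernoulli oracle. See [18] for recent zero-chain bounds for Lipschitz functions. The heterogeneity constraint calls for a chain with small gradients, which we construct in Appendix B. Its layout resembles the binary-tree method for prefix sums [19].

### B. Contribution

We keep the objective, sampling scheme, and per-round gradient budget of [1], and replace the algorithm.

- We prove convergence with effective variance $w\sigma_R^2+\sigma_L^2/S$. We need neither Assumptions 3 and 4 of [1] nor a heterogeneity bound. For $\sigma_R=\sigma_L$, the leading round complexity is smaller than that of root-only training by a factor of order $\min\{S,1/w\}$.
- We prove a matching lower bound for all randomized algorithms. Its constant does not depend on the heterogeneity level.
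- We show that the same leading complexity is achievable in expectation without knowing the number of malicious workers.

Section II gives the model, Section III the algorithm, and Section IV the results. Section V concludes. The study is theoretical, and the proofs are in the appendices.

*Notation:* $\|\cdot\|$ is the Euclidean or operator norm. Constants hidden in $\mathcal O$ and $\Theta$ are universal unless stated otherwise.

## II. System Model

### A. Federated Learning Framework

A PS and the workers $\mathcal M=\{1,\dots,M\}$, with $M\ge2$, seek a stationary point of
$$f(\theta)=\frac1M\sum_{m=1}^M F_m(\theta),\qquad \theta\in\mathbb R^d, \tag{1}$$
where $F_m$ is the loss on the genuine data of worker $m$. Each round has three steps:

- The PS makes up to $U$ stochastic gradient queries to $f$ using its root data.
- It selects $S$ workers uniformly without replacement, independently of the past, and sends them a message.
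- Each selected worker $m$ makes up to $U$ stochastic gradient queries to $F_m$ and replies.

Queries may be adaptive, so local SGD and BR-DRAG are included. After $T$ rounds, the PS outputs $\hat\theta$. We measure $\mathbb E\|\nabla f(\hat\theta)\|^2$. For a uniformly chosen iterate, this is the averaged criterion of [1].

### B. Byzantine Attack

A fixed unknown set $\mathcal A\subseteq\mathcal M$ is malicious, where $|\mathcal A|\le A$ and $1\le A\le M$. Let $w=A/M$ and $\mathcal B=\mathcal M\setminus\mathcal A$.

Malicious workers may collude and send arbitrary messages. They see everything generated so far, including root gradients and the current benign messages. Any number of the workers selected in a round may be malicious.

## III. Pair-Screened Anchored Aggregation

### A. Algorithm Overview

PASA uses the root data to estimate the gradient at an occasional anchor point. It uses the workers to estimate how the gradient has changed since that point. Smoothness limits this change for every worker, however heterogeneous the data are.

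For a target accuracy $\varepsilon$, set
$$K=\Big\lceil\frac{L\Delta}{\varepsilon^2}\Big\rceil,\quad \tau=\Big\lceil\frac1{6w}\Big\rceil,\quad \ell=2\ln(MK),\quad \rho=\frac{\varepsilon}{w}\sqrt{\frac K{\ell+1}},\quad s^2=\min\{M\varepsilon^2,\varepsilon\rho\}, \tag{2}$$
$$b_R=\Big\lceil\frac{\sigma_R^2}{\varepsilon^2}\Big\rceil,\quad b=1+\Big\lfloor\frac{2\sigma_L^2}{s^2}\Big\rfloor,\quad \nu=\Big\lceil\frac{2b}U\Big\rceil,\quad T_s=\Big\lceil\frac{8M(\nu+\ell)}S\Big\rceil. \tag{3}$$
The constants $L,\Delta,\sigma_R,\sigma_L$ are those of Assumptions 1 and 2 below.

**Algorithm 1: PASA**

1. Initialize the active set $\mathcal I^0=\mathcal M$ and all scores $Z_{mm'}=0$.
2. For stages $k=0,\dots,K-1$:
   - If $\tau$ divides $k$, refresh the anchor and the reference direction (Section III-B).
   - Run $T_s$ rounds to collect the differences (4). If some worker is selected fewer than $\nu$ times, stop and output $\theta^0$.
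   - Clip by (5), update the model by (6), and update the scores by (7).
   - While fewer than $A$ removals have been made in total and some active $m,m'$ have $Z_{mm'}>\ell\rho^2$, deactivate both. This counts as one removal, and $m=m'$ is allowed. The remaining workers form $\mathcal I^{k+1}$.
3. Output $\hat\theta$ uniformly from $\theta^0,\dots,\theta^{K-1}$.

### B. Anchored Reference Direction

The anchor of stage $k$ is $\bar\theta^k=\theta^{\tau\lfloor k/\tau\rfloor}$. At each refresh, the PS spends $\lceil b_R/U\rceil$ rounds averaging $b_R$ root gradients at the anchor. The result $r^k$ is kept until the next refresh. Thus one root batch serves on the order of $1/w$ model updates.

### C. Local Gradient Modification and Screening

During its first $\nu$ selections in stage $k$, worker $m$ computes the $2b$ stochastic gradients in
$$y_m^k=\frac1b\sum_{i=1}^b\big(g_m(\theta^k;z_i)-g_m(\bar\theta^k;z_i')\big), \tag{4}$$
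using independent samples. It uploads partial sums, which the PS adds up. For a malicious worker, $y_m^k$ is arbitrary.

Let $B_k=L\|\theta^k-\bar\theta^k\|$ and $\rho_k=\max\{\rho,2B_k\}$. The PS computes
$$v_m^k=\text{the projection of } y_m^k\text{ onto }\{v:\|v\|\le\rho_k\}, \tag{5}$$
$$u^k=r^k+\frac1M\sum_{m\in\mathcal I^k}v_m^k,\qquad \theta^{k+1}=\theta^k-\frac{u^k}{2L}. \tag{6}$$

Clipping alone lets malicious workers hide a common bias within the range of the benign noise. Such a bias makes their reports correlated, whereas benign noises are independent. The PS therefore accumulates, for all $m,m'\in\mathcal I^k$,
$$Z_{mm'}\leftarrow Z_{mm'}+\langle v_m^k,v_{m'}^k\rangle-4B_k^2-\omega_{mm'},\qquad \omega_{mm'}=\begin{cases}2s^2,&m=m',\\2\varepsilon^2,&m\ne m'.\end{cases} \tag{7}$$
This takes $\mathcal O(M^2d)$ arithmetic operations per stage.

## IV. Convergence Analysis

**Assumption 1. (Smoothness and initial gap)** Every $\nabla F_m$, $m\in\mathcal M$, is $L$-Lipschitz, and $f(\theta^0)-\inf f\le\Delta$.

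**Assumption 2. (Stochastic gradients and heterogeneity)** Each query uses a fresh independent sample. A local gradient $g_m(\theta;z)$ has mean $\nabla F_m(\theta)$ and mean squared error at most $\sigma_L^2$. A root gradient has mean $\nabla f(\theta)$ and mean squared error at most $\sigma_R^2$, where $\sigma_R>0$. Moreover, $\|\nabla F_m(\theta)-\nabla f(\theta)\|\le\sigma_G$ for all $m$ and $\theta$, where $\sigma_G\in(0,\infty]$.

These are Assumptions 1 and 2 of [1], together with the root-gradient condition that its Appendix B uses with $\sigma_R=\sigma_L$. That condition holds when root samples are drawn independently from the global distribution and each is used once. The value $\sigma_G=\infty$ allows arbitrary heterogeneity.

### A. Convergence Analysis of PASA

**Theorem 1.** *Let Assumptions 1 and 2 hold, possibly with $\sigma_G=\infty$, and let $0<\varepsilon^2\le L\Delta$. Under every attack, PASA guarantees $\mathbb E\|\nabla f(\hat\theta)\|^2\le48\varepsilon^2$ within*
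$$T=\mathcal O\bigg(\frac{L\Delta}{U\varepsilon^4}\Big(w\sigma_R^2+\frac{\sigma_L^2}S\Big)+\frac1{\varepsilon^2}\Big(\frac{\sigma_R^2}U+\frac{A^2\ell\,\sigma_L^2}{SU}+\frac{ML\Delta\,\ell}S\Big)\bigg) \tag{8}$$
*rounds. It makes at most $(6wK+1)b_R$ root queries.*

*Proof.* See Appendix A.

The leading term of (8) has no logarithmic factor. Its worker part is the attack-free cost $L\Delta\sigma_L^2/(SU\varepsilon^4)$. Its root part is a fraction $w$ of the cost of root-only SGD, and the leading number of root samples falls by the same factor.

Theorem 1 also applies when the target is the average of the benign losses and the root gradients are unbiased for it. It suffices to define $F_m$, $m\in\mathcal A$, to be that average.

**Corollary 1.** *Let $w_*=\max\{1,|\mathcal A|\}/M$. Without knowing any bound on $|\mathcal A|$, the PS can guarantee $\mathbb E\|\nabla f(\hat\theta)\|^2=\mathcal O(\varepsilon^2)$ in an expected number of rounds*
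$$\mathcal O\Big(\frac{L\Delta\,(w_*\sigma_R^2+\sigma_L^2/S)}{U\varepsilon^4}\Big)+\mathcal O\big(\varepsilon^{-2}\ln(1/\varepsilon)\big)\qquad\text{as }\varepsilon\to0.$$
*Only the constant in the second term depends on the problem parameters.*

*Proof.* See Appendix C.

### B. Optimality of the Rate

Define
$$V=\min\{\sigma_R^2,\ w\sigma_R^2+\sigma_L^2/S\}.$$

**Theorem 2.** *There is a universal constant $c>0$ with the following property. Suppose that*
$$\varepsilon^2\le c\,wL\Delta,\qquad \varepsilon\ln\frac{L\Delta}{\varepsilon^2}\le c\,w\sigma_G,\qquad T\le\frac{c\,L\Delta V}{U\varepsilon^4}. \tag{9}$$
*In every sufficiently large dimension, for every randomized $T$-round algorithm, there are an instance satisfying Assumptions 1 and 2 and an attack by at most $A$ workers such that $\mathbb E\|\nabla f(\hat\theta)\|\ge\varepsilon$.*

*Proof.* See Appendix B.

Let $\mathcal E(T)$ be the supremum over $d$ of the minimax value of $\mathbb E\|\nabla f(\hat\theta)\|^2$ after $T$ rounds.

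**Corollary 2.** *Fix all problem parameters, with $A\ge1$ and $\sigma_G>0$. For all sufficiently large $T$,*
$$\mathcal E(T)=\Theta\Big(\sqrt{\frac{L\Delta V}{UT}}\Big).$$

*Proof.* For the lower bound, take $\varepsilon^4=cL\Delta V/(UT)$ in Theorem 2. The conditions (9) hold for large $T$, and Jensen's inequality gives $\mathcal E(T)\ge\varepsilon^2$.

For the upper bound when $V<\sigma_R^2$, take $\varepsilon^4=CL\Delta V/(UT)$ in Theorem 1, with $C$ a large universal constant. The first part of (8) is then at most $T/2$, and the second is $o(T)$.

When $V=\sigma_R^2$, run $UT$ steps of SGD at the PS. By [20], a random iterate has expected squared gradient norm $\mathcal O\big(L\Delta/(UT)+\sigma_R\sqrt{L\Delta/(UT)}\big)$. ∎

With equal variances, selecting more workers helps linearly until $S$ is of order $1/w$, and by only a constant factor thereafter. The level $\sigma_G$ affects when this asymptotic regime begins, but not its constant.

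The condition on $\sigma_G$ in (9) is necessary up to its logarithm. To see this, take $\sigma_L=0$, $S=M$, and $w<1/2$. The PS picks a reported gradient that is within $2\sigma_G$ of more than half of the reports. Any benign report qualifies, and any qualifying report is within $3\sigma_G$ of $\nabla f$. The PS projects all reports onto the ball of radius $4\sigma_G$ around it and averages them. This ball contains every true $\nabla F_m$, so the error is at most $8w\sigma_G$. By (14) below, any accuracy $\varepsilon\ge12w\sigma_G$ is reached in $\lceil8L\Delta/\varepsilon^2\rceil$ rounds, however large $\sigma_R$ is.

## V. Conclusion and Future Work

We determined the leading minimax rate of non-convex Byzantine-robust FL with unbiased root gradients, including its dependence on $w$, $S$, $U$, and both noise levels. We do not claim that the lower-order terms in (8) are optimal. The lower bound uses the objective (1), which includes the genuine data of the attacked workers. Sharper lower-order terms and the repeated use of a small fixed root sample are left for future work.

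## Appendix A: Proof of Theorem 1

### 1) Participation and round count

The number of selections of a worker in one stage is binomial with mean at least $8(\nu+\ell)$. By the Chernoff bound, it is below $\nu$ with probability at most $e^{-\ell}$. Hence PASA stops early with probability at most $MKe^{-\ell}\le1/K$. Since $\|\nabla f(\theta^0)\|^2\le2L\Delta$, this event contributes at most $2\varepsilon^2$ to the error.

There are $\lceil K/\tau\rceil\le6wK+1$ refreshes, which gives the root query count and
$$T\le(6wK+1)\Big(1+\frac{\sigma_R^2}{U\varepsilon^2}\Big)+KT_s.$$
Furthermore, $\nu\le3+4\sigma_L^2/(Us^2)$. Since $\ell\ge1$,
$$\frac{KM}{s^2}\le\frac{K+A\sqrt{K(\ell+1)}}{\varepsilon^2}\le\frac{2K+A^2\ell}{\varepsilon^2}.$$
Together with $K\le2L\Delta/\varepsilon^2$, these bounds give (8).

From now on, condition on a selection schedule with no early stop. The schedule is independent of all gradient samples. Let $\mathbb E_k$ denote expectation given everything that precedes the worker queries of stage $k$. Under this conditioning, $\theta^k$, $B_k$, and $\mathcal I^k$ are fixed, and the benign $v_m^k$ are independent. All iterates are square integrable, by induction from $\|u^k\|\le\|r^k\|+\rho_k$.

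### 2) Effect of clipping

Let $\mu_m^k=\nabla F_m(\theta^k)-\nabla F_m(\bar\theta^k)$, so that $\|\mu_m^k\|\le B_k\le\rho_k/2$ for all $m$. For benign $m$, the vector $y_m^k$ has conditional mean $\mu_m^k$ and variance at most $2\sigma_L^2/b\le s^2$. The projection (5) is nonexpansive and fixes both $0$ and $\mu_m^k$. Therefore
$$\mathbb E_k\|v_m^k\|^2\le B_k^2+s^2,\qquad \mathbb E_k\|v_m^k-\mathbb E_kv_m^k\|^2\le s^2. \tag{10}$$
Using $(t-a)_+\le t^2/(4a)$ for $a>0$, we also obtain
$$\|\mathbb E_kv_m^k-\mu_m^k\|\le\mathbb E_k\big(\|y_m^k-\mu_m^k\|-\rho_k/2\big)_+\le\frac{s^2}{2\rho}\le\frac\varepsilon2. \tag{11}$$

### 3) Effect of screening

**Lemma 1.** *Let $\mathcal G$ be the event that $Z_{mm'}\le\ell\rho^2$ at all times for all $m,m'\in\mathcal B$. Then $\Pr(\mathcal G^c)\le K^{-2}$.*

*Proof.* Fix benign $m,m'$ that are active in stage $k$, and let $X=\langle v_m^k,v_{m'}^k\rangle$. We claim that
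$$\mathbb E_k\exp\big((X-4B_k^2-\omega_{mm'})/\rho^2\big)\le1. \tag{12}$$
If $2B_k\ge\rho$, then $X\le4B_k^2$ and the claim is immediate.

Otherwise, $|X|\le\rho^2$. Since $e^t\le1+t+t^2$ for $|t|\le1$, it suffices to show that
$$\mathbb E_kX+\mathbb E_kX^2/\rho^2\le4B_k^2+\omega_{mm'}.$$
For $m=m'$, the left side is at most $2\mathbb E_kX\le2B_k^2+2s^2$. For $m\ne m'$, independence, (10), and (11) give
$$\mathbb E_kX\le(B_k+\varepsilon/2)^2\le2B_k^2+\varepsilon^2/2,$$
$$\frac{\mathbb E_kX^2}{\rho^2}\le\frac{(B_k^2+s^2)^2}{\rho^2}\le\frac{3B_k^4+\frac32s^4}{\rho^2}\le\frac34B_k^2+\frac32\varepsilon^2.$$
This proves (12).

A score is frozen once either of its workers is removed. Thus $\exp(Z_{mm'}/\rho^2)$ is a nonnegative supermartingale starting at $1$. Ville's maximal inequality and a union bound give $\Pr(\mathcal G^c)\le M^2e^{-\ell}=K^{-2}$. ∎

Write $\Gamma=\sum_{k<K}B_k^2$, and let $a^k=M^{-1}\sum_{m\in\mathcal A\cap\mathcal I^k}v_m^k$ be the malicious contribution to (6).

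**Lemma 2.** $\ \mathbb E\sum_{k<K}\|a^k\|^2\le6K\varepsilon^2+4w^2\,\mathbb E\Gamma$.

*Proof.* On $\mathcal G$, each removal deactivates at least one malicious worker. If all $A$ removals have been used, no malicious worker remains. Otherwise, the removal loop ended with no active pair above the threshold. In either case, every active malicious pair has score at most $\ell\rho^2$ at the start of each stage.

One stage increases a score by at most $\rho_k^2-4B_k^2\le\rho^2$. Considering the last stage in which $m,m'\in\mathcal A$ are both active, we obtain on $\mathcal G$
$$\sum_{k:\,m,m'\in\mathcal I^k}\langle v_m^k,v_{m'}^k\rangle\le(\ell+1)\rho^2+4\Gamma+K\omega_{mm'}.$$
Sum over the at most $A^2$ ordered pairs, of which at most $A$ are diagonal, and divide by $M^2$. By (2),
$$\sum_k\|a^k\|^2\le w^2(\ell+1)\rho^2+4w^2\Gamma+2Kw^2\varepsilon^2+\frac{2KAs^2}{M^2}\le5K\varepsilon^2+4w^2\Gamma.$$

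On $\mathcal G^c$, clipping alone gives
$$\sum_k\|a^k\|^2\le w^2\sum_k\rho_k^2\le K^2\varepsilon^2+4w^2\Gamma.$$
Taking expectations and applying Lemma 1 proves the claim. ∎

### 4) Accumulated error

Let $\mathcal H^k=\mathcal B\cap\mathcal I^k$. Since $\nabla f(\theta^k)=\nabla f(\bar\theta^k)+M^{-1}\sum_{m\in\mathcal M}\mu_m^k$, the error $e^k=u^k-\nabla f(\theta^k)$ equals
$$\big(r^k-\nabla f(\bar\theta^k)\big)+\frac1M\sum_{m\in\mathcal H^k}(v_m^k-\mathbb E_kv_m^k)+\frac1M\sum_{m\in\mathcal H^k}(\mathbb E_kv_m^k-\mu_m^k)+a^k-\frac1M\sum_{m\notin\mathcal H^k}\mu_m^k.$$

The first term has mean square at most $\sigma_R^2/b_R\le\varepsilon^2$. The second has mean square at most $s^2/M\le\varepsilon^2$, by conditional independence and (10). The third has norm at most $\varepsilon/2$, by (11). At most $2A$ workers are ever removed, so the last term has norm at most $3wB_k$. The Cauchy–Schwarz inequality and Lemma 2 now give
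$$\mathbb E\sum_k\|e^k\|^2\le5\Big(\frac{33}4K\varepsilon^2+13w^2\mathbb E\Gamma\Big)\le42K\varepsilon^2+65w^2\mathbb E\Gamma. \tag{13}$$

### 5) Descent

By smoothness and the identity $2\langle\nabla f(\theta^k),u^k\rangle=\|\nabla f(\theta^k)\|^2+\|u^k\|^2-\|e^k\|^2$,
$$f(\theta^{k+1})\le f(\theta^k)-\frac1{4L}\Big(\|\nabla f(\theta^k)\|^2+\frac12\|u^k\|^2-\|e^k\|^2\Big).$$
Summing over $k$ yields
$$\sum_k\|\nabla f(\theta^k)\|^2+\frac12\sum_k\|u^k\|^2\le4L\Delta+\sum_k\|e^k\|^2. \tag{14}$$

If stage $k$ comes $i<\tau$ stages after its refresh, then $B_k^2\le\frac i4\sum_{j=k-i}^{k-1}\|u^j\|^2$. Since $\tau(\tau-1)\le2(\tau-1)^2\le1/(18w^2)$,
$$\Gamma\le\frac{\tau(\tau-1)}8\sum_k\|u^k\|^2\le\frac1{144w^2}\sum_k\|u^k\|^2.$$
Substitute this into (13), and then into (14). As $65/144<1/2$, the $\|u^k\|^2$ terms are absorbed, leaving
$$\frac1K\sum_{k<K}\mathbb E\|\nabla f(\theta^k)\|^2\le\frac{4L\Delta}K+42\varepsilon^2\le46\varepsilon^2.$$
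Adding the contribution of an early stop completes the proof. ∎

## Appendix B: Proof of Theorem 2

The main instance places a hard function entirely on the malicious workers, who conceal it. To satisfy the heterogeneity bound, this function must have a small gradient everywhere. The gradient bound for the chain in [16] grows as the square root of its length. We first construct a chain whose gradient bound is logarithmic in its length. By translation, assume $\theta^0=0$.

### 1) A chain with small gradients

For $x\in\mathbb R^N$, let $\operatorname{prog}(x)=\max\{j:|x_j|\ge1/2\}$, with $\max\emptyset=0$. Let $x_{\le i}$ be $x$ with all coordinates after the $i$-th set to zero. Define
$$\psi(t)=\int_0^t\min\{1,\max\{0,a\}\}\,da.$$
Then $\psi\ge0$, $\ \psi(t)\ge t-1/2$, and $t\psi'(t)-\psi(t)=\psi'(t)^2/2\in[0,1/2]$.

**Lemma 3.** *There is a universal $C_1\ge1$ such that, for each $n\ge1$ and $N=2^{n+1}-1$, some $\Phi:\mathbb R^N\to\mathbb R$ satisfies the following.*

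*(i) $\nabla\Phi$ is $30$-Lipschitz and $\|\nabla\Phi\|\le4n$.*

*(ii) $\Phi(0)-\inf\Phi\le C_1N$, and $\langle\nabla\Phi(x),x\rangle\ge-C_1N$ for all $x$.*

*(iii) If $\operatorname{prog}(x)\le i<N$, then $\nabla\Phi(x)=\nabla\Phi(x_{\le i+1})$, and this vector is supported on the first $i+1$ coordinates. Moreover, $|\partial_{i+1}\Phi(x)|\le1$ and $\|\nabla\Phi(x)\|\ge1/3$.*

*Proof.* Call a differentiable function $P\ge0$ a $(G,\beta,\gamma,E)$-*chain* if:

- (a) $\nabla P$ is entrywise nonnegative, has norm at most $G$, and is $\beta$-Lipschitz.
- (b) $P(x)=P(x_{\le i+1})$ whenever $\operatorname{prog}(x)\le i$, and $\partial_jP(x)\le1$ whenever $|x_j|<1/2$.
- (c) $\|\nabla P(x)\|^2\ge1/\gamma$ whenever all coordinates of $x$ are at least $-1$.
- (d) $\langle\nabla P(x),x\rangle\le P(x)+E$ for all $x$.

Increasing any of the four parameters preserves these properties. Call $P$ $(D,\lambda)$-*closed* if $P(x)>D$ implies both that the last coordinate of $x$ exceeds $1$ and that $\|\nabla P(x)\|\ge\lambda$.

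*Concatenation.* Let $P$ and $Q$ be $(G,\beta,\gamma,E)$-chains, and let $P$ be $(D,\lambda)$-closed with $D\ge0$. For $\delta>0$, define $Y=P\oplus Q$ by
$$Y(x,y)=P(x)-\delta\,\psi(t),\qquad t=\frac{P(x)-D-Q(y)}\delta.$$
With $\alpha=\psi'(t)\in[0,1]$, the properties of $\psi$ give
$$\nabla Y=\big((1-\alpha)\nabla P,\ \alpha\nabla Q\big),\qquad (1-\alpha)P+\alpha(D+Q)\le Y\le D+Q+\delta/2. \tag{15}$$
In particular, $Y\ge0$. We check that $Y$ is a $(G,\ \beta+2G^2/\delta,\ \gamma+\lambda^{-2},\ E)$-chain.

- For (a), the sign and norm follow from (15). At fixed $\alpha$, the gradient is $\beta$-Lipschitz. The weight $\alpha$ is $(\sqrt2G/\delta)$-Lipschitz and multiplies $(-\nabla P,\nabla Q)$, which has norm at most $\sqrt2G$.
- For (b), let $\operatorname{prog}(x,y)\le i$. If $i<\dim x$, closedness gives $P(x)\le D$, so $Y=P(x)$ both before and after truncation. If $i\ge\dim x$, truncation affects only $y$ and preserves $Q(y)$. The bound on partial derivatives follows from (15).
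- For (c), the case $\alpha=0$ is immediate. If $\alpha>0$, then $P(x)>D$. Hence $\|\nabla Y\|^2\ge(1-\alpha)^2\lambda^2+\alpha^2/\gamma\ge1/(\lambda^{-2}+\gamma)$, by the Cauchy–Schwarz inequality.
- For (d), (15) gives $\langle\nabla Y,(x,y)\rangle\le(1-\alpha)P+\alpha Q+E\le Y+E$.

*Recursion.* Set
$$\lambda_h=\min\{h+1,\sqrt n\},\qquad \delta_h=h^5,\qquad D_0=3,\qquad D_h=2D_{h-1}+6h^6.$$
Let $P_0(z)=\psi(z+2)$ for $z\in\mathbb R$. It is a $(3,1)$-closed $(1,1,1,0)$-chain. For $1\le h\le n$, define
$$P_h(x,y,z)=\Big[P_{h-1}(x)\oplus\big(P_{h-1}(y)\oplus P_0(z)\big)\Big]+\lambda_h\delta_h\,\psi\Big(\frac{z-1}{\delta_h}\Big), \tag{16}$$
where both concatenations use $D=D_{h-1}$ and $\delta=\delta_h$. The function $P_h$ has $2^{h+1}-1$ variables.

We show by induction that $P_h$ is a $(D_h,\lambda_h)$-closed $(G_h,\beta_h,\gamma_h,D_h)$-chain, where
$$G_h^2=3(h+1)\lambda_h^2,\qquad \beta_h=1+\sum_{j=1}^h\frac{14}{j^2},\qquad \gamma_h=1+\sum_{j=0}^{h-1}\frac2{\lambda_j^2}.$$
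Since $G_{h-1}^2\le3h^3$, the bracket in (16) is a $(G_{h-1},\ \beta_{h-1}+12/h^2,\ \gamma_h,\ D_{h-1})$-chain. Its $z$-derivative lies in $[0,1]$.

The last term of (16) is nondecreasing and vanishes for $z\le1$, so adding it preserves (b) and (c). It increases:

- the squared gradient norm by at most $2\lambda_h+\lambda_h^2\le3\lambda_h^2$;
- the smoothness constant by at most $\lambda_h/\delta_h\le2/h^2$;
- the constant in (d) by at most $\lambda_h(1+\delta_h/2)\le3h^6$.

This proves the claimed chain parameters. If $z\le1+\delta_h$, two applications of (15) give
$$P_h\le2D_{h-1}+\delta_h+(\delta_h+5/2)+\lambda_h\delta_h/2\le D_h.$$
Thus $P_h>D_h$ forces $z>1+\delta_h$, where $\partial_zP_h\ge\lambda_h$. This proves closedness.

At the top level,
$$G_n^2\le6n^2,\qquad\beta_n\le25,\qquad\gamma_n\le1+2(\pi^2/6+1)<9,\qquad D_n\le2^n\Big(3+6\sum_{h\ge1}h^62^{-h}\Big)=\mathcal O(N).$$

*The function $\Phi$.* Let $Y=P_n\oplus0$, with $D=D_n$ and $\delta=6n^2$, where $0$ is the zero function of no variables. The concatenation calculations show that $Y$ satisfies (a), (b), and (d) with $G=G_n$, $\beta=27$, and $E=D_n$. They also give $0\le Y\le D_n+3n^2$, and $Y=P_n$ on the open set $\{\operatorname{prog}<N\}$.

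Define
$$\Phi=\varphi-Y,\qquad \varphi(x)=\psi\big(\operatorname{dist}(x,[-1/2,\infty)^N)\big).$$
The gradient of $\varphi$ is the projection of the vector $(\min\{x_j+1/2,0\})_j$ onto the unit ball. It is therefore $1$-Lipschitz, entrywise nonpositive, of norm at most $1$, and supported on $\{j:x_j<-1/2\}$. In particular, $\langle\nabla\varphi(x),x\rangle\ge0$. Since $\varphi\ge0$ and $\varphi(0)=0$, (i) and (ii) follow.

On the open set $\{\operatorname{prog}\le i\}$, we have $\Phi(x)=\Phi(x_{\le i+1})$. Differentiating this identity gives the first sentence of (iii). The bound on $\partial_{i+1}\Phi$ follows from (b).

Finally, when $\operatorname{prog}(x)<N$, the gradient $\nabla\Phi(x)$ is the sum of the entrywise nonpositive vectors $\nabla\varphi(x)$ and $-\nabla P_n(x)$. If some $x_j<-1$, the first has norm at least $1/2$. Otherwise, the second has norm at least $1/3$ by (c). ∎

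### 2) Hardness for randomized algorithms

**Lemma 4.** *There is a universal $c_0>0$ with the following property. Let $\varepsilon^2\le c_0L'\Delta$, and let $\sigma_1,\dots,\sigma_{\bar q}>0$ satisfy $\sum_q\sigma_q^{-2}\le c_0L'\Delta/\varepsilon^4$. In every sufficiently large dimension, there is a family of $L'$-smooth functions $f$ with*
$$f(0)-\inf f\le\Delta,\qquad\|\nabla f\|\le600\,\varepsilon\ln(L'\Delta/\varepsilon^2).$$
*Each has, for every $\sigma>0$, an unbiased gradient oracle of variance at most $\sigma^2$. For any randomized algorithm making $\bar q$ queries, whose $q$-th query is answered at level $\sigma_q$, some $f$ in the family gives $\mathbb E\|\nabla f(\hat\theta)\|\ge\varepsilon$.*

*Proof. Embedding.* Take $\Phi$ from Lemma 3, with $n$ chosen below. Set
$$R=60C_1N,\qquad t(\theta)=(1+\|\theta\|^2/R^2)^{-1/2},\qquad \pi(\theta)=t(\theta)\,\theta.$$
The Jacobian of $\pi$ is $J=t\,(I-\pi\pi^\top/R^2)$. It has eigenvalue $t^3$ along $\theta$ and eigenvalue $t$ on the orthogonal complement. Since $\|\pi\|\le R$, $\pi$ is $1$-Lipschitz, and $t$ is $(1/R)$-Lipschitz, $J$ is $(3/R)$-Lipschitz.

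For $W\in\mathbb R^{d\times N}$ with orthonormal columns, write $x=W^\top\pi(\theta)$ and define
$$H_W(\theta)=\Phi(x)+\psi(\|\theta\|)/20.$$
Its smoothness constant is at most $30+12n/R+1/20\le31$. Its gradient norm is at most $5n$, and $H_W(0)-\inf H_W\le C_1N$. Moreover,
$$\operatorname{prog}(x)<N\quad\Longrightarrow\quad\|\nabla H_W(\theta)\|\ge1/40. \tag{17}$$
Indeed, if $\|\theta\|\le R$, the norm is at least $2^{-3/2}/3-1/20>1/40$. If $\|\theta\|>R$, then $\|\pi\|\ge R/\sqrt2$, and Lemma 3(ii) gives
$$\Big\langle\nabla H_W,\frac\theta{\|\theta\|}\Big\rangle=\frac{t^3\langle\nabla\Phi(x),x\rangle}{\|\pi\|}+\frac1{20}\ge-\frac{\sqrt2}{60}+\frac1{20}>\frac1{40}.$$

*Scaling.* Let $\kappa=2480\varepsilon/L'$ and $f_W(\theta)=80\varepsilon\kappa H_W(\theta/\kappa)$. This function is $L'$-smooth, and its initial gap is at most $C_2N\varepsilon^2/L'$ for a universal $C_2\ge1$.

Choose the largest $n\ge1$ with $C_2N\varepsilon^2\le L'\Delta$, which exists for small $c_0$. Then $N\ge L'\Delta/(3C_2\varepsilon^2)$, and $\|\nabla f_W\|\le400n\varepsilon\le600\varepsilon\ln(L'\Delta/\varepsilon^2)$. From here on, $x=W^\top\pi(\theta/\kappa)$.

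*Oracle.* For $i=\operatorname{prog}(x)$, let $g_0(x)=[\nabla\Phi(x_{\le i})]_{\le i}$. Lemma 3(i) and (iii) give $\|\nabla\Phi(x)-g_0(x)\|\le30/2+1=16$. With $z\sim\mathrm{Bernoulli}(p)$, define
$$g(x,z)=g_0(x)+\frac zp\big(\nabla\Phi(x)-g_0(x)\big),\qquad p=\frac{(1280\varepsilon)^2}{(1280\varepsilon)^2+\sigma^2}.$$
The oracle returns the chain-rule expression for $\nabla f_W(\theta)$ with $\nabla\Phi(x)$ replaced by $g(x,z)$. It is unbiased, and its variance is at most $(1280\varepsilon)^2(1-p)/p=\sigma^2$.

Let $z_q$ be the Bernoulli variable of query $q$. For small $c_0$, the hypothesis gives $\mathbb E\sum_qz_q\le N/4$. By Markov's inequality, $\sum_qz_q<N$ with probability at least $3/4$.

*Coupling.* Draw $W$ uniformly, and treat the output as query $\bar q+1$. Let $k_q=\min\{N,\sum_{j<q}z_j\}$. Consider an idealized run in which the answer to query $q$ uses
$$\big[g(x_{\le k_{q+1}},z_q)\big]_{\le k_{q+1}}$$
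in place of $g(x,z_q)$. By Lemma 3(iii), the two coincide whenever $\operatorname{prog}(x)\le k_q$.

Condition on the algorithm's randomness and on all $z_q$, which are independent of $W$. By induction, query $q$ of the idealized run is a function of the first $k_q$ columns of $W$. Given these columns, each later column is uniform on the unit sphere of their orthogonal complement. Hence each coordinate $j>k_q$ of that query satisfies $\mathbb Ex_j^2\le R^2/(d-N)$.

Take $d\ge N+16R^2N(\bar q+1)$. By Markov's inequality and a union bound, with probability at least $3/4$ every query $q$ of the idealized run has progress at most $k_q$. On this event, the real and idealized runs coincide, by induction on $q$.

Thus the real output has progress below $N$ with probability at least $1/2$. In that case, (17) gives $\|\nabla f_W(\hat\theta)\|\ge2\varepsilon$. The expected gradient norm, averaged over $W$, is therefore at least $\varepsilon$, and so it is at least $\varepsilon$ for some $W$. ∎

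### 3) Two federated instances

We allow the PS and the benign workers to share all their information, which only strengthens the algorithm. Take $c$ sufficiently small.

*Concealed data.* Apply Lemma 4 with $L'=wL$. Fix $\mathcal A$ with $|\mathcal A|=A$, and set
$$F_m=f/w\quad(m\in\mathcal A),\qquad F_m=0\quad(m\in\mathcal B).$$
These functions are $L$-smooth and average to $f$. By (9), $\|\nabla f\|\le w\sigma_G$, so $\|\nabla F_m-\nabla f\|\le\sigma_G$ for every $m$.

Local oracles are exact, and each malicious worker behaves as a benign worker with zero loss. Only the $UT$ root queries, at level $\sigma_R$, carry information about $f$. Lemma 4 therefore applies whenever
$$T\le c_0\,\frac{L\Delta\,w\sigma_R^2}{U\varepsilon^4}.$$

*Identical data.* If $\sigma_L>0$, apply Lemma 4 with $L'=L$. Set $F_m=f$ for all $m$, and let every worker follow the protocol. Each round consists of $U$ queries at level $\sigma_R$, followed by $SU$ queries at level $\sigma_L$. Lemma 4 applies whenever
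$$T\le\frac{c_0}2\,\frac{L\Delta\min\{\sigma_R^2,\sigma_L^2/S\}}{U\varepsilon^4}.$$

Since $\max\{w\sigma_R^2,\min\{\sigma_R^2,\sigma_L^2/S\}\}\ge V/2$, one of the two instances applies under (9). ∎

## Appendix C: Proof of Corollary 1

Let $A_0=\min\{M,\,1+\lfloor M\sigma_L^2/(S\sigma_R^2)\rfloor\}$ and $A_j=\min\{2^jA_0,M\}$. This sequence has $J\le1+\lceil\log_2M\rceil$ distinct values.

For $j=0,1,\dots$, run PASA afresh with $A=A_j$. At its output $\hat\theta_j$, average $\lceil J\sigma_R^2/\varepsilon^2\rceil$ new root gradients to obtain $\hat g_j$. Return $\hat\theta_j$ if $\|\hat g_j\|\le20\varepsilon$ or $A_j=M$.

*Accuracy.* A point that passes the test satisfies
$$\|\nabla f(\hat\theta_j)\|^2\le800\varepsilon^2+2\|\hat g_j-\nabla f(\hat\theta_j)\|^2.$$
The expected squared estimation errors sum to at most $\varepsilon^2$ over all runs. The run with $A_j=M$ always satisfies Theorem 1. Hence the returned point has expected squared gradient norm at most $850\varepsilon^2$.

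*Rounds.* The bound (8) holds for each run whether or not its guess is valid. Let $V_j=A_j\sigma_R^2/M+\sigma_L^2/S$, and let $j_*$ be the first index with $A_{j_*}\ge|\mathcal A|$. Since $A_{j_*}\le\max\{A_0,2|\mathcal A|\}$, we have $V_{j_*}\le2(w_*\sigma_R^2+\sigma_L^2/S)$.

If $A_0=M$, there is only one run. Otherwise, $\sigma_L^2/S\le A_0\sigma_R^2/M$, so $\sum_{j\le j_*}V_j\le6V_{j_*}$.

For $j\ge j_*$, Theorem 1 gives $\mathbb E\|\hat g_j\|^2\le49\varepsilon^2$, conditionally on the earlier runs. The test therefore fails with conditional probability below $1/8$. Run $j_*+i$ is reached with probability at most $8^{-i}$, and $V_{j_*+i}\le2^iV_{j_*}$.

The expected sum of the leading terms in (8) is thus $\mathcal O(L\Delta V_{j_*}/(U\varepsilon^4))$. For fixed problem parameters, the remaining terms and the tests take $\mathcal O(\varepsilon^{-2}\ln(1/\varepsilon))$ rounds. ∎

## References

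[1] B. Xiao, F. Zhu, J. Zhang, W. Ni, and X. Wang, "Divergence-based adaptive aggregation for Byzantine robust federated learning," arXiv:2601.06903, 2026.

[2] S. P. Karimireddy, L. He, and M. Jaggi, "Byzantine-robust learning on heterogeneous datasets via bucketing," *ICLR*, 2022.

[3] Q. Shi, J. Peng, K. Yuan, X. Wang, and Q. Ling, "Optimal complexity in Byzantine-robust distributed stochastic optimization with data heterogeneity," arXiv:2503.16337, 2025.

[4] B. Ruan, X. Wang, and Y.-F. Liu, "Byzantine-robust distributed SGD: A unified analysis and tight error bounds," arXiv:2604.10179, 2026.

[5] C. Xie, S. Koyejo, and I. Gupta, "Zeno: Distributed stochastic gradient descent with suspicion-based fault-tolerance," *ICML*, 2019.

[6] X. Cao, M. Fang, J. Liu, and N. Z. Gong, "FLTrust: Byzantine-robust federated learning via trust bootstrapping," *NDSS*, 2021.

[7] G. Molodtsov et al., "Bant: Byzantine antidote via trial function and trust scores," arXiv:2505.07614, 2025.

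[8] W. Liu, T. Huang, P. Zhang, Z. Ke, M. Min, and P. Zhao, "High dimensional distributed gradient descent with arbitrary number of Byzantine attackers," arXiv:2307.13352.

[9] V. S. Mai, K. Chakrabarti, R. J. La, and D. Maity, "Enhancing robustness of federated learning via server learning," arXiv:2604.03226, 2026.

[10] R. Johnson and T. Zhang, "Accelerating stochastic gradient descent using predictive variance reduction," *NeurIPS*, 2013.

[11] E. M. Chayti and S. P. Karimireddy, "Optimization with access to auxiliary information," *Trans. Mach. Learn. Res.*, 2024.

[12] G. Malinovsky, P. Richtárik, S. Horváth, and E. Gorbunov, "Byzantine robustness and partial participation can be achieved at once: Just clip gradient differences," arXiv:2311.14127, 2023.

[13] Z. Allen-Zhu, F. Ebrahimianghazani, J. Li, and D. Alistarh, "Byzantine-resilient non-convex stochastic gradient descent," *ICLR*, 2021.

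[14] C. Fung, C. J. M. Yoon, and I. Beschastnikh, "The limitations of federated learning in Sybil settings," *RAID*, 2020.

[15] M. Hirt, U. Maurer, and B. Przydatek, "Efficient secure multi-party computation," *ASIACRYPT*, 2000.

[16] Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford, "Lower bounds for finding stationary points I," *Math. Program.*, vol. 184, 2020.

[17] Y. Arjevani, Y. Carmon, J. C. Duchi, D. J. Foster, N. Srebro, and B. Woodworth, "Lower bounds for non-convex stochastic optimization," *Math. Program.*, vol. 199, 2023.

[18] G. Kornowski, "The complexity of finding stationary points in nonsmooth nonconvex optimization," arXiv:2609.17780, 2026.

[19] T.-H. H. Chan, E. Shi, and D. Song, "Private and continual release of statistics," *ACM Trans. Inf. Syst. Secur.*, vol. 14, 2011.

[20] S. Ghadimi and G. Lan, "Stochastic first- and zeroth-order methods for nonconvex stochastic programming," *SIAM J. Optim.*, vol. 23, 2013.
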